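# Recovering Data from the Path of a Diffusion Fréchet Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local minima of the diffusion Fréchet function of a probability measure are multiscale analogues of its mean, and they move as the scale varies. We ask how much of the measure is retained by the path of just one of them. On the real line, we prove that any piece of the path of a moving critical point determines the measure, among all measures that integrate $\exp(Ay^2\log(1+|y|))$ for every $A$. This tail condition is sharp. For each fixed $A$, a Poisson process stopped at a parabola produces a continuum of unimodal distributions that integrate this function and share one moving minimizer at all scales.

In $\mathbb R^d$, we determine exactly when two finite data sets share such a path. As an application, $n\ge\max(3,d+1)$ generic points are determined by one diffusion Fréchet mean at each of $n+1$ generic scales, whereas $n-1$ scales do not suffice.

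## 1. Introduction

The mean of a distribution on $\mathbb R^d$ consists of $d$ numbers and says little about its shape. To obtain a richer summary, Díaz Martínez, Lee, Kim and Mio [5] put the diffusion distance $d_t$ in place of the Euclidean distance in the variational definition of the mean. The resulting *diffusion Fréchet function* of a probability measure $\alpha$ at scale $t>0$ is

$$
V_{\alpha,t}(x)=\int d_t^2(y,x)\,d\alpha(y)=\frac{2}{(8\pi t)^{d/2}}\Big(1-\int e^{-\|y-x\|^2/8t}\,d\alpha(y)\Big).\tag{1}
$$

They propose its local minima as generalized means, each representing a sub-community of the data. We call these points *diffusion Fréchet means*. As $t$ varies, each of them traces a path. *How much does the path of a single mean know about the distribution?*

One might expect it to know only its own sub-community. The center of a symmetric distribution knows even less, since it stays put whatever the distribution is. We show that, for light-tailed measures on the line, this is the only way to lose information. Suppose that

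$$
\int_{\mathbb R}\exp\big(Ay^2\log(1+|y|)\big)\,d\alpha(y)<\infty\qquad\text{for every }A>0.\tag{T}
$$

Within this class, an arbitrarily short piece of the path of any moving critical point determines $\alpha$ (Theorem 1). For instance, a compactly supported measure that is not symmetric is determined by one mean at each of the scales $t=1,2,3,\dots$. Uniqueness fails if (T) is required for only one value of $A$, however large (Theorem 2). In particular, sub-Gaussian tails are not enough. For finite data we obtain uniqueness in every dimension, under an explicit nondegeneracy condition (Theorem 3), and we find the number of scales needed for generic data to within one (Theorem 4).

By (1), the paths in question are the branches of the mode tree of a Gaussian density estimator [11, 4]. Their study is related to the fingerprint problem of scale-space theory. Yuille and Poggio [18] recovered almost every signal from its zero-crossing contours, assuming that the filtered signal is a polynomial, and Johansen et al. [9] studied recovery from the points where contours merge. The closest theorem we know is that of Allen and Kon [1]: an exponentially decaying signal on the line is determined, up to a factor, by *all* zeros of its smoothed *second* derivative at a sequence of scales. We use *one* zero of the *first* derivative, which need not ever merge with another. Theorem 2 shows that their decay assumption cannot suffice for this problem. Critical points that do not move were characterized by Magnanini and Sakaguchi [10].

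On the line, our method is to continue the path to complex scales. A path shared by two measures cannot branch. This follows from the local description of nodal sets by Poláčik and Šverák [13] and the arithmetic of Hermite zeros, which also underlies [1]. The main new step is a bound on the speed of an unbranched complex zero, which forces the path to be constant. In higher dimensions we use Ax's theorem [3], following Wang [16], who applied it at a fixed scale to show that Gaussian mixtures have finitely many critical points (see also [2, 12]).

Section 2 sets up the equations for critical points. Section 3 treats measures on the line and Section 4 treats finite data in $\mathbb R^d$. Section 5 contains the application to finitely many scales, and Section 6 lists some remaining questions.

## 2. Critical Arcs

We use the inverse scale $s=1/(4t)$ throughout. By (1), $x$ is a critical point of $V_{\alpha,t}$ if and only if

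$$
\int (y-x)\,e^{-s\|y-x\|^2/2}\,d\alpha(y)=0.\tag{2}
$$

We then say that $x$ is *critical for $\alpha$ at $s$*. Equivalently, $x$ is a fixed point of the mean shift map

$$
M_{\alpha,s}(x)=\frac{\int y\,e^{-s\|y-x\|^2/2}\,d\alpha(y)}{\int e^{-s\|y-x\|^2/2}\,d\alpha(y)}
=x+\frac1s\nabla\log\int e^{-s\|y-x\|^2/2}\,d\alpha(y).\tag{3}
$$

**Definition 1.** A *critical arc* of $\alpha$ is a real-analytic map $m\colon I\to\mathbb R^d$, on an open interval $I\subset(0,\infty)$, such that $m(s)$ is critical for $\alpha$ at $s$ for all $s\in I$.

By the implicit function theorem, every nondegenerate critical point lies on a critical arc.

For $d=1$, put

$$
H_\alpha(z,s)=\int (sy-z)\,e^{zy-sy^2/2}\,d\alpha(y)=-\int\partial_y\big(e^{zy-sy^2/2}\big)\,d\alpha(y).\tag{4}
$$

This is an Appell transform of the heat flow of $\alpha'$ (cf. [13]). A point $x$ is critical at $s$ exactly when $H_\alpha(sx,s)=0$. Under (T), $H_\alpha$ is entire on $\mathbb C^2$ and

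$$
\partial_sH_\alpha=-\tfrac12\partial_z^2H_\alpha,\qquad H_\alpha(z,0)=-z\int e^{zy}\,d\alpha(y).\tag{5}
$$

The second identity shows that $H_\alpha$ and $H_\beta$ are linearly independent when $\alpha\ne\beta$. If $\xi$ is a standard normal variable and $\kappa^2=-\tau$, Fubini's theorem gives

$$
H_\alpha(z,s+\tau)=\mathbb E\,H_\alpha(z+\kappa\xi,s).\tag{6}
$$

## 3. Diffusion Fréchet Means on the Line

**Example 1.** For $\alpha=p\delta_1+(1-p)\delta_{-1}$, equation (2) reads $x=\tanh(sx+h)$, where $h=\frac12\log\frac p{1-p}$. If $p=1/2$, the arc $m\equiv0$ is shared by every measure symmetric about $0$. For $s>1$ there are two further arcs, one for each cluster. Theorem 1 will show that no other measure satisfying (T) reproduces any piece of either one.

We need four lemmas. In all of them the measures satisfy (T), and $H=H_\alpha$. The first says that common zeros cannot branch.

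**Lemma 1.** *Let $\alpha\neq\beta$ and $Z=\{H_\alpha=H_\beta=0\}\subset\mathbb C^2$. Near each of its points $(z_0,s_0)$, the set $Z$ is contained in the graph $z=\gamma(s)$ of a function holomorphic near $s_0$.*

*Proof.* Let $\mathrm{He}_n=e^{-\partial^2/2}x^n$ be the Hermite polynomials, whose roots are simple. By a theorem of Schur [14], for $n\ge2$ we have $\mathrm{He}_n(x)=K_n(x^2)$ or $xK_n(x^2)$, with $K_n$ irreducible over $\mathbb Q$. The $K_n$ are monic with second coefficient $-\binom n2$, so they are distinct. Hence two different Hermite polynomials have no common nonzero root.

Let $F$ be a nonzero linear combination of $H_\alpha$ and $H_\beta$. By the differential equation in (5), $F(\cdot,s_0)\not\equiv0$. Write $F(z_0+z,s_0)=\sum_{k\ge n}c_kz^k$ with $c_n\ne0$. The same equation determines the other Taylor coefficients of $F$ and gives

$$
h(x,w):=w^{-n}F(z_0+wx,\,s_0+w^2)=\sum_{k\ge n}c_kw^{k-n}\,\mathrm{He}_k(x).
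$$

By the implicit function theorem, each root $\rho$ of $\mathrm{He}_n$ extends to a holomorphic solution $x_\rho(w)$ of $h=0$. By Rouché's theorem, for small $w\ne0$ the $n$ points $z_0+wx_\rho(w)$ are all the zeros of $F(\cdot,s_0+w^2)$ near $z_0$. If $0$ is a root, then $x_0(w)$ is odd, because $h(-x,-w)=(-1)^nh(x,w)$. Thus $wx_0(w)$ is a holomorphic function of $w^2=s-s_0$.

Now choose a basis of the span of $H_\alpha$ and $H_\beta$ whose two members have different orders $n$. For small $w\ne0$, a common zero can only come from the root $\rho=0$. The lemma follows. ∎

For $\sigma\in\mathbb R$, $\lambda\ge1$ and $s\in\mathbb C$, set

$$
L(\sigma)=\log\int(1+|y|)\,e^{\max(\sigma,0)y^2/2}\,d\alpha(y),\qquad Q_\lambda(s)=\lambda+|s|+L(\lambda-\operatorname{Re}s).
$$

Note that $L\ge0$ and that $Q_\lambda$ increases with $\lambda$. The letters $C$ and $c$ denote positive constants that may change from line to line.

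**Lemma 2.** *There is $C_1=C_1(\alpha)$ such that, for all $z,s\in\mathbb C$ and $\lambda\ge1$:*

*(a) $\log|H(z,s)|\le |z|^2/\lambda+Q_\lambda(s)$;*

*(b) $\displaystyle\max_{|z|\le C_1Q_1(s)^2}\log|H(z,s)|\ge -C_1Q_1(s)$;*

*(c) for fixed $\lambda$, $\log Q_\lambda(s)=o(|s|)$ as $|s|\to\infty$.*

*Proof.* (a) In (4), use $|sy-z|\le(|z|+|s|)(1+|y|)$ and $|zy|\le|z|^2/(2\lambda)+\lambda y^2/2$. Then use $\log(|z|+|s|)\le |z|^2/(2\lambda)+\lambda/2+|s|$.

(b) The convolution of $\alpha$ with the bump function $e^{-1/(1-y^2)}\mathbf 1_{|y|<1}$ is not constant. So some multiple $\varphi$ of a translate of the bump satisfies $\int\varphi'\,d\alpha=-1$. It obeys the standard Gevrey bounds $\|\varphi^{(k)}\|_\infty\le C^{k+1}k!^2$.

Let $\psi(y)=\varphi(y)e^{sy^2/2}$. The Leibniz rule and Cauchy's estimates give $\|\psi^{(k)}\|_\infty\le C^{k+1}k!^2e^{C|s|}$. Write $\psi(y)=\int\hat\psi(\omega)e^{i\omega y}d\omega$. Integrating by parts $k$ times and optimizing in $k$, we get

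$$
|\hat\psi(\omega)|\le Ce^{C|s|-c\sqrt{|\omega|}}.
$$

Since $\varphi(y)=\int\hat\psi(\omega)e^{i\omega y-sy^2/2}d\omega$, formula (4) yields

$$
1=\int\hat\psi(\omega)H(i\omega,s)\,d\omega.
$$

We have $|H(i\omega,s)|\le(|\omega|+|s|)e^{L(-\operatorname{Re}s)}$. Thus the range $|\omega|>\Omega$ contributes at most $\exp(CQ_1(s)-c\sqrt\Omega)$, which is below $1/2$ when $\Omega=C_1Q_1(s)^2$ and $C_1$ is large. Since $\int|\hat\psi|\le e^{CQ_1(s)}$, (b) follows.

(c) Fix $A>0$ and let $\sigma>0$. If $|y|\ge e^{\sigma/2A}$, then $\sigma y^2/2\le Ay^2\log(1+|y|)$. So (T) gives $L(\sigma)\le\frac\sigma2e^{\sigma/A}+C_A$. As $A$ is arbitrary, (c) follows. ∎

The next lemma produces complex line segments that no zero of $H$ can meet. Lines of the same form describe the approximate motion of the zeros of the Gaussian analytic function in [8], and (7) below is a case of [8, Proposition 2.8].

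**Lemma 3.** *Let $s_0,a\in\mathbb C$, $r>0$ and $f=H(\cdot,s_0)$. Let $b$ maximize $\log|f(z)|-|z-a|^2/(8r)$ over $\mathbb C$, and put $p=\overline{(b-a)}/(4r)$. Then*

$$
H(b+p\tau,\,s_0+\tau)\ne0\qquad\text{for }|\tau|\le r.
$$

*Proof.* The maximum exists and is finite by Lemma 2. Let $g(w)=e^{-pw}f(b+w)/f(b)=\sum g_jw^j$. Then $g(0)=1$, and the choice of $b$ says that $|g(w)|\le e^{|w|^2/8r}$. Cauchy's estimates give $|g_j|\le(e/(4rj))^{j/2}$.

Let $\kappa^2=-\tau$. By (6) and the contour shift $\xi\mapsto\xi+p\kappa$,

$$
H(b+p\tau,s_0+\tau)=f(b)\,\mathbb E\big[e^{p(p\tau+\kappa\xi)}g(p\tau+\kappa\xi)\big]=f(b)\,e^{p^2\tau/2}\,\mathbb E\,g(\kappa\xi).\tag{7}
$$

Since $|\kappa|^2\le r$, the bounds on $g$ justify both the shift and termwise integration. As $\mathbb E\,\xi^{2k}=(2k-1)!!\le k^k$,

$$
|\mathbb E\,g(\kappa\xi)-1|\le\sum_{k\ge1}\Big(\frac{e}{8rk}\Big)^kr^kk^k=\frac{e}{8-e}<1.
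$$

So (7) is nonzero. ∎

**Lemma 4.** *There are absolute constants $\eta_0,C_0>0$ with the following property. Let $\zeta$ be holomorphic on the disc $|s-s_0|<r$, with $H(\zeta(s),s)=0$, and let $f=H(\cdot,s_0)$. Suppose that $R>|\zeta(s_0)|$, $0<\eta\le\eta_0$ and*

$$
\log|f(z)|-\max_{|w|\le R}\log|f(w)|\le\frac\eta r\,(R^2+|z|^2)\qquad\text{for all }z\in\mathbb C.\tag{8}
$$

*Then $|\zeta'(s_0)|\le C_0\,\eta^{1/3}R/r$.*

*Proof.* Multiplying $H$ by a constant, we may assume that the maximum in (8) is $0$. Let $|a|\le2R$, and let $b$ and $p$ be as in Lemma 3. We first show that $b$ is close to $a$.

By Hadamard's three circles theorem, $\mu(\rho)=\max_{|z-a|\le\rho}\log|f(z)|$ is convex in $\log\rho$. We have $\mu(3R)\ge0$, and (8) gives $\mu(3eR)\le105\eta R^2/r$. Therefore

$$
\mu(\sqrt\eta R)\ge-\frac{105\eta R^2}{r}\log\frac3{\sqrt\eta}.
$$

On the other hand, the choice of $b$ and (8) give

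$$
\mu(\sqrt\eta R)-\frac{\eta R^2}{8r}\le\log|f(b)|-\frac{|b-a|^2}{8r}\le\frac{9\eta R^2}{r}-\Big(\frac18-2\eta\Big)\frac{|b-a|^2}{r}.
$$

So $|b-a|^2\le C\eta\log(1/\eta)R^2$ for small $\eta$, with $C$ absolute. Put $\theta=\eta^{1/3}$. If $\eta_0$ is small enough, then $\theta\le1/3$ and $|b-a|\le\frac45\theta R$. The affine function $\ell_a(s)=b+p(s-s_0)$ then satisfies $|\ell_a-a|\le\theta R$ on the disc. By Lemma 3, it never equals $\zeta$ there.

Take $a_0=\zeta(s_0)$ and $a_1=a_0+3\theta R$. Then $\theta R\le|\ell_{a_1}-\ell_{a_0}|\le5\theta R$ on the disc. The holomorphic function

$$
\frac{\zeta-\ell_{a_0}}{\ell_{a_1}-\ell_{a_0}}
$$

omits $0$ and $1$, and its modulus at $s_0$ is at most $1$. By Schottky's theorem, it is bounded by an absolute constant on $|s-s_0|\le r/2$. Hence $|\zeta-a_0|\le C\theta R$ there, and Cauchy's estimate finishes the proof. ∎

**Theorem 1 (Rigidity of moving means).** *Let $\alpha\ne\beta$ be probability measures on $\mathbb R$ satisfying (T). Let $t_1,t_2,\dots$ be distinct scales bounded away from $0$, and let $(x_k)$ be a bounded sequence with*

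$$
V_{\alpha,t_k}'(x_k)=V_{\beta,t_k}'(x_k)=0\qquad\text{for all }k.
$$

*Then $\alpha$ and $\beta$ are symmetric about the same point $x_*$, and $x_k=x_*$ for all but finitely many $k$. In particular, $\alpha$ and $\beta$ have no nonconstant critical arc in common.*

*Proof.* Let $s_k=1/(4t_k)$. The points $(s_kx_k,s_k)$ form a bounded sequence in $Z$. Pass to a subsequence converging to $(z_0,s_0)$, where $s_0\ge0$. By Lemma 1, $s_kx_k=\zeta(s_k)$ for large $k$, with $\zeta$ holomorphic near $s_0$. By the identity theorem, $\zeta$ is real on the real axis and its graph lies in $Z$.

*Step 1: $\zeta$ extends to an entire function.* Suppose that the disc of convergence $D$ of its Taylor series at $s_0$ is bounded. The graph of $\zeta$ over $D$ lies in $Z$. The function $\max_{|w|\le1}|H(w,s)|$ is continuous and positive on $\overline D$. Together with Lemma 2(a), this gives

$$
\log|H(z,s)|-\max_{|w|\le1}\log|H(w,s)|\le C(1+|z|^2),\qquad s\in D.
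$$

Let $s\in D$ be at a small distance $r$ from $\partial D$. Lemma 4 applies at $s$ with $R=1+|\zeta(s)|$ and $\eta=Cr$, so

$$
|\zeta'(s)|\le Cr^{-2/3}\,(1+|\zeta(s)|).
$$

Since $r^{-2/3}$ is integrable at $0$, $\zeta$ has a finite radial limit $z_*$ at every $s_*\in\partial D$, and $(z_*,s_*)\in Z$. The function $\gamma$ that Lemma 1 provides at this point agrees with $\zeta$ on the end of the radius, so it continues $\zeta$ across $s_*$. But a power series has a singular point on its circle of convergence. This contradiction shows that $\zeta$ is entire.

*Step 2: $\zeta$ is a polynomial.* Let $s\in\mathbb C$ and $\lambda\ge1$. Take

$$
\eta=\eta_0,\qquad r=\eta_0\lambda,\qquad R=|\zeta(s)|+(C_1+1)Q_\lambda(s)^2.
$$

By Lemma 2(a) and (b), the left side of (8) is at most $|z|^2/\lambda+(C_1+1)Q_\lambda(s)$. Since $\lambda\le Q_\lambda(s)$ and $R\ge1$, this is at most $(|z|^2+R^2)/\lambda$. So Lemma 4 gives

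$$
|\zeta'(s)|\le\frac{C_2}\lambda\big(|\zeta(s)|+Q_\lambda(s)^2\big),
$$

with $C_2$ independent of $s$ and $\lambda$. Let $\Gamma$ be a path from $1$ to $s$, along which $\lambda$ may vary, and let $q=\max_\Gamma Q_\lambda^2$. Grönwall's inequality yields

$$
|\zeta(s)|\le(|\zeta(1)|+q)\exp\Big(C_2\int_\Gamma\frac{|ds|}{\lambda}\Big).\tag{9}
$$

First take $\Gamma$ straight and $\lambda$ constant. By Lemma 2(c), $\log|\zeta(s)|\le C_2|s|/\lambda+o(|s|)$. As $\lambda$ is arbitrary, $\zeta$ has exponential type zero.

Next let $s=1+iv$ with $|v|\ge2$. Take the polygonal path through $1$, $|v|$, $|v|+iv$ and $1+iv$, and let $\lambda$ be the real part of the moving point. Then $q=O(v^2)$ and the integral in (9) equals $1+2\log|v|$. Hence $|\zeta(s)|\le C|s|^N$ on the line $\operatorname{Re}s=1$, for some integer $N$.

By the Phragmén–Lindelöf theorem, a function of exponential type zero on a half-plane is bounded if it is bounded on the boundary. Apply this to $\zeta(s)/s^N$ on $\operatorname{Re}s\ge1$ and to $\zeta(s)/(s-2)^N$ on $\operatorname{Re}s\le1$. It follows that $\zeta$ has polynomial growth, so it is a polynomial.

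*Step 3: $\zeta(s)=x_*s$ for a constant $x_*$.* By (5), the only real zero of $H(\cdot,0)$ is $0$. Thus $\zeta(s)=s\,m(s)$, where $m$ is a real polynomial and $m(s)$ is critical for both measures at every $s>0$. Put

$$
u_s(y)=e^{-s(y-m(s))^2/2},\qquad\Phi(s)=\int u_s\,d\alpha.
$$

By (2), the term containing $m'$ drops out of $\Phi'$. Jensen's inequality then gives

$$
s\,\Phi'(s)=\int u_s\log u_s\,d\alpha\ge\Phi(s)\log\Phi(s).
$$

So $s^{-1}\log\Phi(s)$ is nondecreasing, and $\Phi(s)\ge\Phi(1)^s$ for $s\ge1$. On the other hand, for $s\ge1$, (T) gives

$$
\Phi(s)\le e^{-m(s)^2/8}+\alpha\{|y|>|m(s)|/2\}\le Ce^{-m(s)^2/8}.
$$

Therefore $m(s)^2=O(s)$, and the polynomial $m$ is a constant $x_*$.

*Step 4: symmetry.* Push the finite signed measure $(y-x_*)\,d\alpha(y)$ forward by $y\mapsto(y-x_*)^2/2$. By (2), the Laplace transform of the image vanishes, so the image is zero. This means that $\alpha$ is symmetric about $x_*$, and the same holds for $\beta$.

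Finally, $x_k=x_*$ eventually along our subsequence. The argument can be started from any subsequence, and $x_*$ is always the mean of $\alpha$. So only finitely many $x_k$ differ from $x_*$. ∎

If $\alpha$ has compact support, its critical points lie in the convex hull of the support, and boundedness of $(x_k)$ is automatic.

Condition (T) was used at full strength only to show that $\zeta$ has type zero. The next theorem realizes the function $\zeta(s)=1-e^{-s}$, which has type one.

**Theorem 2 (Sharpness of the tail condition).** *For every $A>0$ there are pairwise distinct unimodal probability measures $\alpha_a$, $a>0$, and a nonconstant analytic function $x(t)$ such that*

$$
\int\exp\big(Ay^2\log(1+|y|)\big)\,d\alpha_a(y)<\infty
$$

*and, for all $a,t>0$, the point $x(t)$ is the only critical point of $V_{\alpha_a,t}$, and hence its global minimizer.*

*Proof.* Let $N$ be a right-continuous Poisson process of rate one, and put

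$$
T=\inf\{y\ge0:\ a^2+2N_{y+a}\le y^2\}.
$$

For large $y$, the Chernoff bound $\mathbb P(N_h\ge k)\le(eh/k)^k$ gives

$$
\mathbb P(T>y)\le\mathbb P\Big(N_{y+a}\ge\frac{y^2-a^2}2\Big)\le\exp\Big(-\big(\tfrac12+o(1)\big)y^2\log y\Big).\tag{10}
$$

Thus $a\le T<\infty$ almost surely. Since $N$ only jumps upward, $a^2+2N_{y+a}\ge y^2$ for $-a\le y\le T$, with equality at $y=T$.

Let $\alpha_a$ have density $\mathbb P(-a<y<T)/(a+\mathbb ET)$. These densities are unimodal, and they are distinct because their supports begin at $-a$. By (4), for real $z$ and $s>0$,

$$
(a+\mathbb ET)\,H_{\alpha_a}(z,s)=e^{-za-sa^2/2}-\mathbb E\,e^{zT-sT^2/2}.\tag{11}
$$

The right side is strictly decreasing in $z$, so it has at most one zero.

For $z=1-e^{-s}$, the process

$$
X_y=\exp\big(zy-sa^2/2-sN_{y+a}\big),\qquad y\ge-a,
$$

is a multiple of the usual exponential martingale of $N$. Up to time $T$ it is at most $e^{zy-sy^2/2}\le e^{z^2/2s}$. Optional stopping gives $\mathbb EX_T=X_{-a}$, which says that (11) vanishes. So the only critical point is

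$$
x(t)=z/s=4t\big(1-e^{-1/4t}\big),
$$

whatever the value of $a$.

By (10), the required integral is finite for $A<1/2$. Pushing all the measures forward by $y\mapsto\varepsilon y$ makes it finite for $A<1/(2\varepsilon^2)$ and replaces $x(t)$ by $\varepsilon x(t/\varepsilon^2)$. ∎

## 4. Diffusion Fréchet Means of Finite Data Sets

In higher dimensions a mean can move and still miss part of the data.

**Example 2.** Let $m$ be a critical arc of a measure $\alpha$ on $\mathbb R$. Then $(m,0)$ is a critical arc of the planar measure $\alpha\otimes\frac12(\delta_{-h}+\delta_h)$ for every $h$.

For finite data, this can happen only when the arc lies in a hyperplane. The proof uses Ax's theorem [3, Theorem 3] in the following form. *If $k\ge1$ real-analytic functions $u_1,\dots,u_k$ on an interval are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb R(u_1,\dots,u_k,e^{u_1},\dots,e^{u_k})$ has transcendence degree at least $k+1$ over $\mathbb R$.*

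Let $\alpha=\sum_{j=1}^na_j\delta_{y_j}$, where some weights may be zero. The functions

$$
l_j(x)=\tfrac12\big(\|y_1-x\|^2-\|y_j-x\|^2\big)
$$

are affine in $x$, and

$$
M_{\alpha,s}(x)=\frac{\sum_ja_jy_j\,e^{sl_j(x)}}{\sum_ja_j\,e^{sl_j(x)}}.\tag{12}
$$

Let $m$ be a critical arc of $\alpha$, and let $P$ be the affine hull of its image. The restrictions $l_j|_P$ generate a free abelian group $\Lambda$. Fix a basis $g_1,\dots,g_k$ of $\Lambda$, and put $E_i(s)=e^{sg_i(m(s))}$.

**Lemma 5.** *The functions $s,E_1,\dots,E_k$ are algebraically independent over $\mathbb R$.*

*Proof.* Let $K=\mathbb R(E_1,\dots,E_k)$. Each $e^{sl_j(m(s))}$ is a Laurent monomial in the $E_i$. Since $m(s)$ is a fixed point of (12), the coordinates of $m$ belong to $K$. Hence the functions $u_i=sg_i(m(s))$ belong to $K(s)$.

Choose a maximal subfamily of the $u_i$ that is linearly independent over $\mathbb Q$ modulo constants, and let $k'$ be its size. The field $K$ is algebraic over the field generated by the corresponding $E_i$, so $\operatorname{trdeg}K\le k'$. By Ax's theorem, $\operatorname{trdeg}K(s)\ge k'+1$, and this also holds trivially if $k'=0$. In particular $s\notin K$. It remains to show that $k'=k$.

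If $k'<k$, some nonzero $g\in\Lambda$ makes $sg(m(s))$ equal to a constant $c$. If $c=0$, then $g$ vanishes on the arc and hence on $P$, which is impossible. If $c\ne0$, then $s=c/g(m(s))\in K$, which is also impossible. ∎

**Theorem 3 (Rigidity for finite data).** *Let $m$ be a critical arc of a finitely supported probability measure $\alpha$ on $\mathbb R^d$, and let $P$ be the affine hull of its image.*

*(a) A finitely supported probability measure $\beta$ has $m$ as a critical arc if and only if $M_{\beta,s}=M_{\alpha,s}$ on $P$ for every $s>0$.*

*(b) If $P=\mathbb R^d$, the only such $\beta$ is $\alpha$.*

*(c) If the atoms of $\alpha$ affinely span $\mathbb R^d$ and lie at pairwise distinct distances from the mean $\bar y$ of $\alpha$, then $P=\mathbb R^d$ for every critical arc.*

*Proof.* (a) The condition is clearly sufficient. For the converse, let $y_1,\dots,y_n$ list the atoms of both measures. By (12), there is a rational map $R_\alpha$, without poles on the positive orthant, such that

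$$
M_{\alpha,s}(x)=R_\alpha\big(e^{sg_1(x)},\dots,e^{sg_k(x)}\big)\qquad\text{for }x\in P,\ s>0.
$$

Define $R_\beta$ likewise. Along the arc, $R_\alpha(E_1,\dots,E_k)=m=R_\beta(E_1,\dots,E_k)$. By Lemma 5, $R_\alpha=R_\beta$.

(b) By (a) and (3), the Gaussian convolutions of $\alpha$ and $\beta$ are proportional. They have the same integral, so they are equal. Taking Fourier transforms gives $\alpha=\beta$.

(c) Let $\ell$ be an affine function vanishing on $P$. Then $\ell\circ R_\alpha$ vanishes at $(E_1,\dots,E_k)$, so it vanishes identically by Lemma 5. Thus $M_{\alpha,s}(P)\subset P$ for every $s>0$. Letting $s\to0$ shows that $\bar y\in P$. The identity $\ell(M_{\alpha,s}(\bar y))=0$ now reads

$$
\sum_ja_j\,\ell(y_j)\,e^{-s\|y_j-\bar y\|^2/2}=0\qquad\text{for all }s>0,
$$

where the sum runs over the atoms of $\alpha$. The exponents are distinct, so $\ell$ vanishes at every atom. Hence $\ell=0$. ∎

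## 5. Recovering Data from Finitely Many Scales

For a data set $Y=(y_1,\dots,y_n)\in\mathbb R^{nd}$, let $\alpha_Y=\frac1n\sum_j\delta_{y_j}$. The data have $nd$ coordinates and each mean supplies $d$ numbers, so one expects to need at least $n$ scales. One more is enough, and it does not matter which mean is recorded at each scale.

**Theorem 4 (Recovery from $n+1$ means).** *Let $n\ge\max(3,d+1)$.*

*(a) For almost every $(Y,t_0,\dots,t_n)$, the following holds. If $Y'\in\mathbb R^{nd}$ is such that $V_{\alpha_{Y'},t_k}$ and $V_{\alpha_Y,t_k}$ have a common critical point for each $k=0,\dots,n$, then $Y'$ is a permutation of $Y$.*

*(b) For almost every $(Y,t_1,\dots,t_{n-1})$, every choice of one critical point of each $V_{\alpha_Y,t_k}$ is shared by infinitely many data sets $Y'\in\mathbb R^{nd}$.*

We use two known facts. First, $V_{\alpha_Y,t}$ has finitely many critical points [16; 12, Theorem 1]. Second, all sets below are definable in the real exponential field, which is o-minimal [17]. Such sets therefore have the following properties [6, 7]:

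- Their dimensions obey the fiber dimension formula, and the infinite ones have positive dimension.
- Each of them either has measure zero or contains an open box.
- A definable family of nonempty sets over an open box has a real-analytic selection over a smaller box.

*Proof.* We work with the inverse scales $s_k$. Call $Y$ *generic* if its points affinely span $\mathbb R^d$ and

$$
\sum_jq_j\|y_j-\bar y\|^2\ne0\qquad\text{for every nonzero }q\in\mathbb Z^n\text{ with }\textstyle\sum_jq_j=0.
$$

Almost every $Y$ is generic. Indeed, suppose that one of these polynomials in $Y$ vanished identically. Taking $y_i=-y_j\ne0$ and all other points zero gives $q_i+q_j=0$ for all $i\ne j$. As $n\ge3$, this forces $q=0$.

Let $Y$ be generic and let $m$ be a critical arc of $\alpha_Y$. Theorem 3(c) gives $P=\mathbb R^d$, and evaluation at $\bar y$ shows that $l_2,\dots,l_n$ form a basis of $\Lambda$. Consider the normalized weights

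$$
w_j(s)=\frac{e^{sl_j(m(s))}}{\sum_ie^{sl_i(m(s))}}.
$$

Since $e^{sl_j(m)}=w_j/w_1$, Lemma 5 implies that

$$
s,w_2,\dots,w_n\ \text{ are algebraically independent.}\tag{13}
$$

(a) Write $\mathbf s=(s_1,\dots,s_n)$ and $\mathbf x=(x_1,\dots,x_n)$. Let $\mathcal C$ be the set of triples $(Y,\mathbf s,\mathbf x)$ in which each $x_k$ is critical for $\alpha_Y$ at $s_k$. Its fibers over $(Y,\mathbf s)$ are finite and nonempty, so $\dim\mathcal C=nd+n$. Let $S$ be the set of pairs $(\mathbf s,\mathbf x)$ over which $\mathcal C$ has an infinite fiber. Then $\dim S<nd+n$. Let $B$ be the set of pairs $(Y,\mathbf s)$ for which some $(Y,\mathbf s,\mathbf x)\in\mathcal C$ has $(\mathbf s,\mathbf x)\in S$. We claim that $B$ has measure zero.

Otherwise, on some open box, there is an analytic selection $\mathbf x(Y,\mathbf s)$ of such points. Each $x_k$ depends only on $(Y,s_k)$, because it ranges continuously over a finite set when these are fixed. The image of $(Y,\mathbf s)\mapsto(\mathbf s,\mathbf x)$ lies in $S$ and so has empty interior. Hence $\partial\mathbf x/\partial Y$ is singular everywhere.

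Differentiate (2), for each $k$, along a nonzero vector in the kernel of $\partial\mathbf x/\partial Y$. This shows that the $nd\times nd$ matrix $J$ with blocks

$$
J_{kj}=w_{kj}\Big(I_d-s_k(y_j-x_k)(y_j-x_k)^T\Big),\qquad x_k=\sum_jw_{kj}y_j,
$$

is singular. Here $w_{k1},\dots,w_{kn}$ are the normalized weights at $(x_k,s_k)$.

Fix a generic $Y$ in the box. After eliminating $w_{k1}=1-\sum_{j\ge2}w_{kj}$, the determinant of $J$ is a polynomial in the $n$ groups of variables $(s_k,w_{k2},\dots,w_{kn})$. It vanishes as each group runs independently along a critical arc. Applying (13) to one group at a time, we see that it is the zero polynomial. But $w_{kj}=\delta_{kj}$ gives $x_k=y_k$ and $J=I_{nd}$. This contradiction proves the claim.

Now let $Y$ be generic and $(Y,\mathbf s)\notin B$. There are finitely many choices of $\mathbf x$, and each has a finite fiber. So only finitely many $Y'$ share a critical point with $Y$ at each of $s_1,\dots,s_n$. Suppose that one of them also does so at infinitely many values $s_0$. Those values then contain an interval, and an analytic selection gives a common critical arc. By Theorem 3, $\alpha_{Y'}=\alpha_Y$. Thus all but finitely many $s_0$ exclude every $Y'$ that is not a permutation of $Y$. Fubini's theorem gives (a).

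(b) Define $\mathcal C$ in the same way with $n-1$ scales. The part of $\mathcal C$ lying in finite fibers over $(\mathbf s,\mathbf x)$ has dimension at most $(n-1)(d+1)$. This is less than $nd+n-1$, so its projection to the variables $(Y,\mathbf s)$ has measure zero. ∎

## 6. Concluding Remarks

A diffusion Fréchet mean summarizes one sub-community at one scale, but its motion across scales typically encodes the whole distribution. On the line, every moving mean does so under (T), and the rate $y^2\log|y|$ in that condition cannot be lowered. For generic finite data in any dimension, $n+1$ means already suffice.

These are uniqueness results for exact observations. Together with the stability theorems of [5], they raise the question of how well approximate knowledge of a path controls the measure in Wasserstein distance. We also leave open whether $n$ scales can suffice in Theorem 4.

Finally, we do not know whether Theorem 3(b) extends to all compactly supported probability measures when $d\ge2$. A proof would have to use positivity. If $f_1$ and $f_2$ are smooth compactly supported densities on $\mathbb R$, every critical arc of $f_1\otimes f_2$ also solves (2) for the signed density $f_1\otimes f_2+\varepsilon f_1'\otimes f_2'$.

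## References

[1] B. Allen, M. Kon, The Marr conjecture and uniqueness of wavelet transforms, arXiv:1401.0542.

[2] C. Améndola, J. I. Rodriguez, A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite, arXiv:2608.28558.

[3] J. Ax, On Schanuel's conjectures, Ann. of Math. 93 (1971) 252–268.

[4] P. Chaudhuri, J. S. Marron, Scale space view of curve estimation, Ann. Statist. 28 (2000) 408–428.

[5] D. H. Díaz Martínez, C. H. Lee, P. T. Kim, W. Mio, Probing the geometry of data with diffusion Fréchet functions, arXiv:1605.04955.

[6] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.

[7] L. van den Dries, C. Miller, On the real exponential field with restricted analytic functions, Israel J. Math. 85 (1994) 19–56.

[8] B. Hall, C.-W. Ho, J. Jalowy, Z. Kabluchko, The heat flow, GAF, and $SL(2;\mathbb R)$, arXiv:2304.06665.

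[9] P. Johansen, S. Skelboe, K. Grue, J. D. Andersen, Representing signals by their toppoints in scale space, Proc. 8th Int. Conf. on Pattern Recognition (1986) 215–217.

[10] R. Magnanini, S. Sakaguchi, The spatial critical points not moving along the heat flow, J. Anal. Math. 71 (1997) 237–261.

[11] M. C. Minnotte, D. W. Scott, The mode tree: a tool for visualization of nonparametric density features, J. Comput. Graph. Statist. 2 (1993) 51–68.

[12] A. Okuno, Unconditional finiteness of the number of critical points of Gaussian mixture densities, arXiv:2608.30334.

[13] P. Poláčik, V. Šverák, Zeros of complex caloric functions and singularities of complex viscous Burgers equation, J. Reine Angew. Math. 616 (2008) 205–217.

[14] I. Schur, Affektlose Gleichungen in der Theorie der Laguerreschen und Hermiteschen Polynome, J. Reine Angew. Math. 165 (1931) 52–58.

[15] E. D. Sontag, For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification, J. Nonlinear Sci. 12 (2002) 553–583. (The dimension count in Section 5 is in the spirit of this paper.)

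[16] H. Wang, On finite Gaussian mixtures: finiteness of the number of modes and an application to NPMLE, arXiv:2608.16675.

[17] A. J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, J. Amer. Math. Soc. 9 (1996) 1051–1094.

[18] A. L. Yuille, T. Poggio, Fingerprints theorems for zero crossings, J. Opt. Soc. Am. A 2 (1985) 683–692.
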